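# On Multiuser Gain without Outage: An Exact First-Order Criterion for Gaussian Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiuser gain from interference alignment in constant single-antenna cellular networks is known for almost all channel gains, or outside an outage set. We determine, for all gains, when it removes the interference to first order. We study the real Gaussian uplink and downlink with a fixed number $G$ of cells, any number of users, global channel knowledge and unit power per cell. Suppose that the strongest link of each base station lies in its own cell. Then the sum capacity is within $o(\log \mathrm{SNR})$ of the interference-free sum capacity if and only if the following holds: whenever a cell is split into boundedly many groups of users, some group could reach the full rate of the cell, to first order, by cooperative zero-forcing. The criterion is the same for uplink and downlink. It follows from upper and lower bounds that hold at every SNR with no exceptional set. In particular, if each cell has $K$ users and any $G$ of them have linearly independent gain vectors, the network has at least $G-O(1/\log\log K)$ degrees of freedom, even if all gains are rational. For the two-cell uplink with nonzero gains and $K\ge2$ distinct direct-to-cross gain ratios per cell, multiuser gain is always present, and the worst-case loss in degrees of freedom has exact order $1/\log K$.

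## I. Introduction

A cellular network differs from an interference channel in that each base station serves many users. Suh and Tse [1] observed that this can be used against inter-cell interference. If the users of a cell align at foreign base stations and remain distinguishable at their own, the degrees of freedom (DoF) per cell approach the interference-free value as the number of users grows. Their scheme uses frequency or delay structure. For constant, frequency-flat channels, real interference alignment [2] gives $GK/(K+1)$ DoF in an uplink with $G$ cells of $K$ users, for almost all gains; see [3] for generic multi-antenna networks.

Fritschek and Wunder [4] took the question to finite SNR. Building on Niesen and Maddah-Ali [5], they found the sum capacity of the symmetric Gaussian interfering multiple access channel (G-IMAC) with two cells of two users, within a constant gap and outside an outage set. They traced the multiuser gain to a *shift-property*: the users of a cell must differ in their ratio of direct gain to cross gain.

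The exceptional sets in such results are not artifacts. A fully connected interference channel with three or more users loses DoF at every rational gain matrix [6]. The known explicit conditions for full DoF are arithmetic, and determining the DoF at rational gains meets open problems in additive combinatorics [7], [8].

Cellular results that need no arithmetic condition cover special situations. Examples are regimes where treating interference as noise is optimal [9], [10], cells with a single interfering user [11], and two complex cells of two users under phase conditions [12]. Opportunistic alignment [13] needs a random user population that grows with the SNR.

This leaves a basic question. For which channels does multiuser gain actually remove the interference?

### A. Contributions

We answer this question to first order in $\log\mathrm{SNR}$, for any fixed number of cells. The answer covers both the G-IMAC and its downlink counterpart, the Gaussian interfering broadcast channel (G-IBC).

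We introduce a *shift profile*, which extends the shift-property to any number of cells and to arbitrary link strengths. It measures how much cooperative zero-forcing gain survives when a cell is split into $s$ groups. It governs an upper bound (Theorem 1) and an achievable rate (Theorem 2), both valid for every channel. Together they give a necessary and sufficient condition (Theorem 3), which involves only linear algebra and no Diophantine assumption. Arithmetic affects how fast the limit is approached, and we quantify this for the two-cell uplink (Theorem 4).

The main tool is a decomposition. Every set of users splits into boundedly many groups, and each group can imitate a cooperative beam without cooperating. The imitation leaves residual interference of large power but small entropy.

Several ingredients are borrowed.

- Monomial directions come from [14] and [2], and product-structured alignment from [1].
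- Stacking digits with generic weights is in the spirit of the self-similar inputs of [7], [8].
- The downlink receivers reduce modulo an integer, as in reverse compute-and-forward [15], and the encoder uses Marton's binning [16].
- The decomposition is a potential argument of the kind used in regularity lemmas.

To our knowledge the profile, the decomposition and the four theorems are new. Our results concern the sum rates of the cells. They are first-order results and do not give a constant gap.

### B. Organization

Section II defines the channels and the shift profile, and Section III states the results. Section IV treats the G-IMAC, and Section V transfers the analysis to the G-IBC. Section VI treats two cells. The decomposition is proved in the Appendix.

## II. System Model

### A. Notation

Logarithms are to base 2, and $\log^+x=\log\max\{1,x\}$. Vectors in $\mathbb R^G$ are bold, their coordinates are superscripts, and $\mathbf e_i$ is the $i$-th unit vector. We write $H$ for entropy and $\mathsf h$ for differential entropy. The constants $c,c_1,c_2,c_3$ depend only on $G$. So do the $O(\cdot)$ terms in Sections IV and V.

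### B. The G-IMAC and the G-IBC

There are $G\ge2$ cells. Cell $i$ consists of base station $i$ and a finite nonempty set $\mathcal U_i$ of users. User $u$ has an arbitrary gain vector $\mathbf g_u\in\mathbb R^G$. The two channels are

$$
\text{G-IMAC:}\quad y^j=\sum_u g_u^jx_u+z^j,\qquad\qquad
\text{G-IBC:}\quad y_u=\sum_j g_u^jx^j+z_u ,
$$

with i.i.d. $\mathcal N(0,1)$ noise. All nodes know all gains. Each user exchanges one independent message with its own base station, and there is no cooperation. The total transmit power of each cell, averaged over time and messages, is at most 1. We write $R_i$ for the sum of the rates in cell $i$, and $C_\Sigma$ for the sum capacity.

Define

$$
n_j:=\log^+\max_u|g_u^j|,\qquad n:=\max\{2,n_1,\dots,n_G\},
$$

where $u$ ranges over the users of all cells. Removing the interference shows that $R_j\le n_j+\frac12$ in both channels. The *loss* of the network is

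$$
\ell:=\sum_j n_j-C_\Sigma .
$$

If the strongest link of each base station lies in its own cell, then $\sum_jn_j$ is within $G/2$ bits of the sum capacity of $G$ isolated cells. In that case $\ell$ is the price of interference.

### C. The Shift Profile

For a nonempty group $L\subseteq\mathcal U_i$, let

$$
\omega_i(L):=\max\Big\{p^i:\ \mathbf p=\sum_{u\in L}\alpha_u\mathbf g_u,\ \ \sum_{u\in L}|\alpha_u|\le1,\ \ \sum_{j\ne i}|p^j|\le1\Big\}. \tag{1}
$$

This is the amplitude that $L$ could deliver to its own base station if it cooperated and kept its interference at the noise level. By linear programming duality,

$$
\omega_i(L)=\min_{(\gamma_j)_{j\ne i}}\Big\{\max_{j\ne i}|\gamma_j|+\max_{u\in L}\Big|g_u^i-\sum_{j\ne i}\gamma_jg_u^j\Big|\Big\}. \tag{2}
$$

The *shift profile* of cell $i$ and the *shift deficit* of the network are

$$
\zeta_i(s):=\min_{\mathcal L}\ \max_{L\in\mathcal L}\ \log^+\omega_i(L),\qquad
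\Delta(s):=\max_i\big(n_i-\zeta_i(s)\big),
$$

where $\mathcal L$ ranges over the partitions of $\mathcal U_i$ into at most $s$ groups. Note that $0\le\zeta_i(s)\le n_i$.

For example, take two cells and two users with direct gain $2^a$ and cross gain $2^b$, where $a\ge b\ge0$. Then $\log\omega_i=a-b$, the rate of treating interference as noise. If one direct gain is lowered by a factor of at least two, then $\log\omega_i\ge a-2$. This is the shift-property of [4].

## III. Main Results

### A. Bounds for Every Channel

**Theorem 1.** *In both the G-IMAC and the G-IBC, achievable rates satisfy, for every cell $i$ and every integer $s\ge1$,*

$$
R_i\le\zeta_i(s)+s\sum_{j\ne i}(n_j-R_j)+\frac{sG}2\log(G+2). \tag{3}
$$

*Consequently $\ell\ge\Delta(s)/s-G\log(G+2)$.*

**Theorem 2.** *In both the G-IMAC and the G-IBC, for every integer $s\ge4$, one can simultaneously achieve rates*

$$
R_i\ge\zeta_i(s)-\frac{c\,n}{\log\min\{\log s,\,n\}},\qquad i=1,\dots,G .
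$$

*Consequently $\ell\le G\Delta(s)+Gc\,n/\log\min\{\log s,n\}$.*

The proofs are in Sections IV and V. Neither theorem excludes any channel, and the constants do not depend on the number of users.

### B. The Criterion

**Theorem 3.** *Fix $G$ and consider any sequence of networks with $n\to\infty$. The gains and the numbers of users may vary arbitrarily along the sequence. The following are equivalent:*

1. *$\ell=o(n)$ in the G-IMAC;*
2. *$\ell=o(n)$ in the G-IBC;*
3. *$\Delta(s)=o(n)$ for every fixed $s$.*

*Proof.* By Theorem 1, each of 1) and 2) implies 3). Under 3), Theorem 2 gives $\limsup\ell/n\le Gc/\log\log s$ for every $s\ge4$, in both channels. Also $\ell\ge-G/2$. ∎

*Remark 1.* In [4] each user has its own unit power constraint. Theorem 2 then holds a fortiori. With at most $K$ users per cell, scaling the gains by $\sqrt K$ shows that (3) holds with $O(s\log K)$ further bits. So Theorem 3 also holds in that model whenever $\log K=o(n)$.

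### C. Multiuser Gain for Arbitrary Link Strengths

As in [4], split each gain into a coarse and a fine part.

**Corollary 1.** *Let each cell have $K\ge4G$ users, with $g_u^j=2^{n_i^j}h_u^j$ for $u\in\mathcal U_i$. The exponents $n_i^j\ge0$ are arbitrary, and $|h_u^j|\le2$. Suppose that any $G$ of the vectors $\mathbf h_u$ of one cell have determinant at least $\eta\in(0,1]$ in absolute value. Then both channels simultaneously achieve*

$$
R_i\ge n_i^i-\log\frac1\eta-\frac{c\,n}{\log\min\{\log K,\,n\}},\qquad i=1,\dots,G .
$$

*Proof.* Take $s=\lfloor K/G\rfloor$. Every partition into at most $s$ groups has a group $L$ with at least $G$ users. By Cramer's rule, $\mathbf e_i=\sum_{u\in L}\alpha_u\mathbf h_u$ with $\sum|\alpha_u|\le2^GG!/\eta$. Hence $\omega_i(L)\ge2^{n_i^i}\eta/(2^GG!)$. Apply Theorem 2 and enlarge $c$. ∎

So the generalized DoF curve of [4] flattens to the interference-free line as $K$ grows, at every interference strength and for any number of cells. The hypothesis holds, for example, for the rational gains $h_u^j=1+(u/K)^{j-1}$, $u=1,\dots,K$, with $\eta=K^{-G^2}$.

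### D. Degrees of Freedom for Every Channel

Let $\mathbf g_u=2^t\mathbf h_u$ with fixed vectors $\mathbf h_u$, and let every base station have some nonzero gain. A bound on "DoF" below holds for both the lower and the upper limit of $C_\Sigma/t$ as $t\to\infty$.

Let $s_i\in\{1,2,\dots,\infty\}$ be the least number of hyperplanes of the form

$$
h^i=\sum_{j\ne i}\gamma_jh^j \tag{4}
$$

that cover the vectors $\mathbf h_u$ of cell $i$. Put $s^*:=\min_is_i$.

**Corollary 2.** *In both channels $\mathrm{DoF}\le G-1/s^*$. If $s^*\ge5$, then also $\mathrm{DoF}\ge G-c/\log\log s^*$. Thus, for fixed $G$, the DoF of a sequence of channels tend to $G$ if and only if $s^*\to\infty$.*

*Proof.* We have $n_j=t+O(1)$. If $s_i<\infty$, then (2) gives $\zeta_i(s_i)=O(1)$, and Theorem 1 gives the upper bound.

If $s<s^*$, every partition of cell $i$ into at most $s$ groups has a group that lies in no hyperplane (4). The span of that group contains $\mathbf e_i$, so $\zeta_i(s)=t-O(1)$. Apply Theorem 2 with $s=s^*-1$, or with arbitrarily large $s$ if $s^*=\infty$. ∎

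If any $G$ of the $K$ users of each cell have linearly independent gain vectors, then $s^*\ge K/(G-1)$. The DoF are then at least $G-O(1/\log\log K)$, uniformly over all such channels.

### E. Two Cells

Let $G=2$ and let all $h_u^j$ be nonzero. Then $s_i$ is the size of the set of ratios

$$
\Theta_i=\{h_u^i/h_u^j:u\in\mathcal U_i\},\qquad j\ne i .
$$

A set of reals is *dissociated* if its subset sums are distinct [17]. Let $d_i$ be the size of a largest dissociated subset of $\Theta_i$, and put $d^*:=\min\{d_1,d_2\}$.

**Theorem 4.** *For the two-cell G-IMAC with nonzero gains, the following hold.*

*(a) $\mathrm{DoF}>1$ if $s^*\ge2$, and $\mathrm{DoF}=1$ if $s^*=1$.*

*(b) For every such channel,*

$$
\frac1{2d^*}\le2-\mathrm{DoF}\le\min\Big\{\frac{2\log(d^*+1)}{d^*},\ \frac{4e}{\log s^*}\Big\}.
$$

*(c) For every $K$ there is a channel with gains in $(1,2]$, $s_1=s_2=K$ and $2-\mathrm{DoF}\ge1/(2+\log K)$.*

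Part (a) says that multiuser gain in DoF is present exactly when both cells have the shift-property. Part (b) determines the loss of every channel up to a factor $O(\log(d^*+1))$. By (b) and (c), the worst-case loss with $K$ distinct ratios per cell has order $1/\log K$, against $2/(K+1)$ for almost all gains. The proof is in Section VI.

## IV. Analysis of the G-IMAC

### A. Alignment Patterns

For Theorem 2, let $r$ be the largest integer with

$$
G^{r+3}(r+1)^3\le\min\{\log s,\,n\}, \tag{5}
$$

and put $Q=2^r$. If $r<5$, the right side of (5) is bounded in terms of $G$, and the theorem is trivial for large $c$. So let $r\ge5$. By maximality, $\log\min\{\log s,n\}=O(r)$. It therefore suffices to achieve $R_i\ge\zeta_i(s)-O(n/r)$.

A *pattern* for cell $i$ with *separation* $Z$ consists of:

- $D$ streams $\sigma$, where $1\le D\le rG^r$. Each has a user $u(\sigma)\in\mathcal U_i$, a direction $\mu_\sigma\in[-1,1]$ and an amplitude $a_\sigma\in\mathbb R$.
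- A finite set $\mathcal F$ of *footprints* $\varphi$, each with a vector $\mathbf f_\varphi\in\mathbb R^G$, and a subset $\mathcal F(\sigma)\subseteq\mathcal F$ for each stream.

These must satisfy three conditions.

**(P1)** $\mu_\sigma\mathbf g_{u(\sigma)}=a_\sigma\mathbf e_i+\sum_{\varphi\in\mathcal F(\sigma)}\mathbf f_\varphi+\boldsymbol\epsilon_\sigma$ with $\|\boldsymbol\epsilon_\sigma\|_\infty\le1$.

**(P2)** $|\mathcal F|\le G^2D/r$ and $|\mathcal F(\sigma)|\le G$. Each footprint lies in at most $r$ of the sets $\mathcal F(\sigma)$.

**(P3)** $|\sum_\sigma q_\sigma a_\sigma|\ge Z$ for every nonzero integer vector with all $|q_\sigma|<Q$.

Thus each stream is zero-forced, apart from noise-level terms and a few footprints that it shares with other streams.

**Lemma 1.** *If $\zeta_i(s)>\log(2G)$, then cell $i$ has a pattern with separation $Z_i$, where $\log Z_i=\zeta_i(s)-n/r-c_1r$.*

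The proof is in the Appendix. A cell with such a pattern, having $D_i$ streams and footprint set $\mathcal F_i$, uses

$$
B_i:=\Big\lfloor\frac{\log Z_i}{(r+2)D_i}\Big\rfloor-2
$$

layers and $M_i:=B_iD_i$ digits. If $\zeta_i(s)\le\log(2G)$ or $B_i<1$, the cell stays silent and we set $M_i=0$. Active cells satisfy

$$
(r+2)(M_i+2D_i)\le\log Z_i\le n. \tag{6}
$$

By (5), both $r$ and $rD_i$ are at most $n/r$. So for all cells

$$
M_i\le\frac nr,\qquad rM_i\ge\zeta_i(s)-O(n/r). \tag{7}
$$

Finally, (P2) gives

$$
\sum_{i\text{ active}}B_i|\mathcal F_i|\le\frac{G^3n}{r^2}. \tag{8}
$$

### B. Achievable Scheme for Theorem 2

Fix an active cell $i$ and drop its index from $B,D,M,Z$. Take independent digits $q_{\sigma,b}$, $b=1,\dots,B$, uniform on $\{0,\dots,Q-1\}$. For weights $\lambda_b\in[0,1/(MQ)]$, user $u$ sends

$$
x_u=\sum_b\lambda_b\sum_{\sigma:\,u(\sigma)=u}\mu_\sigma q_{\sigma,b}.
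$$

Then $\sum_{u\in\mathcal U_i}|x_u|\le1$. By (P1), the cell contributes

$$
S_i\,\mathbf e_i+\sum_{b,\varphi}\lambda_bT_{\varphi,b}\,\mathbf f_\varphi+\boldsymbol\epsilon,\qquad\|\boldsymbol\epsilon\|_\infty\le1, \tag{9}
$$

to the received vector, where

$$
S_i=\sum_{b,\sigma}\lambda_ba_\sigma q_{\sigma,b},\qquad T_{\varphi,b}=\sum_{\sigma:\,\varphi\in\mathcal F(\sigma)}q_{\sigma,b}.
$$

*Choice of weights.* Draw the $\lambda_b$ independently and uniformly. Consider a nonzero difference of two digit arrays. By (P3), the coefficient of some $\lambda_b$ in the resulting difference of $S_i$ is at least $Z$ in absolute value. So this difference lies in $(-1,1)$ with probability at most $2MQ/Z$.

There are fewer than $(2Q)^M$ differences, and by (6)

$$
2MQ(2Q)^M\le2^{r+1+(r+2)M}\le Z .
$$

Hence we can fix weights for which distinct digit arrays give values of $S_i$ at least 1 apart. Then $\lfloor S_i\rfloor$ determines the digits.

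*Rate.* Let $T$ collect the variables $T_{\varphi,b}$ of all cells. Each takes at most $rQ\le Q^2$ values, so (8) gives $H(T)\le2G^3n/r$.

By (9), $T$ and $y^i$ determine $S_i+\nu$ for some $\nu$ with $|\nu|\le G+|z^i|$. The integer $\lfloor S_i\rfloor-\lfloor S_i+\nu\rfloor$ has mean absolute value at most $G+2$, hence entropy $O(1)$. Writing $q$ for the digits of cell $i$, we obtain

$$
I(q;y^i)\ge H(q)-H(T)-H(q\mid y^i,T)\ge rM_i-O(n/r).
$$

Now let every user employ an i.i.d. random code over its digits, and let every base station treat the other cells as noise. The multiple access coding theorem gives sum rate $I(q;y^i)$ in cell $i$. With (7), this proves Theorem 2 for the G-IMAC. ∎

### C. Upper Bound

We allow overlapping groups, which Section VI needs.

**Lemma 2.** *Let $L_1,\dots,L_s\subseteq\mathcal U_i$ and $W\ge1$. Suppose that*

$$
g_u^i=\beta_u+\sum_{k:\,u\in L_k}\ \sum_{j\ne i}\gamma_{k,j}\,g_u^j\qquad\text{for all }u\in\mathcal U_i, \tag{10}
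$$

*with $|\beta_u|\le W$ and $|\gamma_{k,j}|\le W$. Then achievable rates in the G-IMAC satisfy (3) with $\log W$ in place of $\zeta_i(s)$.*

*Proof.* All signals are blocks of length $N$, and $\varepsilon\to0$ as $N\to\infty$. We may assume that the inputs have mean zero. Let $x$ denote the inputs of cell $i$. With fresh independent unit-variance noises, define

$$
o_{k,j}=\sum_{u\in L_k}g_u^jx_u+z_{k,j},\qquad j\ne i .
$$

Apply Fano's inequality at base station $j$. Adding an independent term does not decrease differential entropy, so

$$
N(R_j-\varepsilon)\le\mathsf h(y^j)-\mathsf h\Big(\sum_{u\notin\mathcal U_j}g_u^jx_u+z^j\Big)\le\frac N2\log\big(2\pi e(G+1)4^{n_j}\big)-\mathsf h(o_{k,j}).
$$

Therefore

$$
I(x;o_{k,j})\le N\big(n_j-R_j+\tfrac12\log(G+1)+\varepsilon\big). \tag{11}
$$

Give base station $i$ the interference-free output $\tilde y=\sum_{u\in\mathcal U_i}g_u^ix_u+z^i$ and the collection $o$ of all $o_{k,j}$. These are independent given $x$, so

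$$
N(R_i-\varepsilon)\le\sum_{k,j}I(x;o_{k,j})+I(x;\tilde y\mid o).
$$

By (10),

$$
\tilde y-\sum_{k,j}\gamma_{k,j}o_{k,j}=\sum_{u\in\mathcal U_i}\beta_ux_u-\sum_{k,j}\gamma_{k,j}z_{k,j}+z^i .
$$

This has average power at most $(sG+1)W^2\le(G+1)^sW^2$. Hence

$$
I(x;\tilde y\mid o)\le N\big(\log W+\tfrac s2\log(G+1)\big).
$$

Adding the $s(G-1)$ bounds (11) proves the lemma. ∎

Take a partition attaining $\zeta_i(s)$, padded with empty groups if necessary. By (2), it satisfies (10) with $W=2^{\zeta_i(s)}$. This proves (3) for the G-IMAC.

The bound on $\ell$ follows from (3) in either channel. Indeed, (3) rearranges to

$$
s\sum_j(n_j-R_j)\ge n_i-\zeta_i(s)+(s-1)(n_i-R_i)-\frac{sG}2\log(G+2), \tag{12}
$$

and $n_i-R_i\ge-\frac12$.

## V. Transfer from the G-IMAC to the G-IBC

### A. Achievable Scheme for Theorem 2

We use the same patterns and the same numbers of layers. Each stream now defines a phase that its user measures. Each footprint defines a phase that every base station holds fixed.

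*Step 1: Controlling the desired phases.* For an active cell and weights $\lambda_b\in[0,1/Q]$, define

$$
\psi_{\sigma,b}(x):=\lfloor Q\lambda_ba_\sigma x\rfloor\bmod Q .
$$

Put $J=(Q/16)^M$. We claim that, for suitable weights, the map $x\mapsto(\psi_{\sigma,b}(x))_{\sigma,b}$ is injective on a subset of $[0,1]$ with at least $J/2$ points.

Draw the weights independently and uniformly, and let $x\ne x'$ belong to $\{0,1/J,\dots,(J-1)/J\}$. If their phases agree in layer $b$, then $\lambda_ba_\sigma(x-x')$ is within $1/Q$ of an integer for every $\sigma$. The Fejér kernel

$$
\Phi(\theta)=\sum_{|k|<Q/2}\Big(1-\frac{2|k|}Q\Big)e^{2\pi\mathrm ik\theta}=\frac2Q\Big(\frac{\sin(\pi Q\theta/2)}{\sin\pi\theta}\Big)^2
$$

is nonnegative, and it is at least $2Q/\pi^2\ge Q/5$ within $1/Q$ of an integer. Agreement in layer $b$ therefore has probability at most

$$
(5/Q)^D\ \mathbb E\prod_\sigma\Phi\big(\lambda_ba_\sigma(x-x')\big).
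$$

Expand the product. The constant term is 1. There are at most $Q^D$ other terms, each with coefficient at most 1. By (P3), each has frequency at least $Z/J$ in $\lambda_b$, so its expectation is at most $QJ/(\pi Z)$ in modulus. By (6), $Q^{D+1}J\le Z$. The probability is thus at most $2(5/Q)^D\le(16/Q)^D$.

The layers are independent, so all phases agree with probability at most $1/J$. For some weights there are therefore at most $J/2$ colliding pairs. Deleting one point from each pair proves the claim. Fix such weights $\lambda_{i,b}$ and such a set for every active cell $i$.

*Step 2: Freezing the footprints.* At an active base station $j$, label each point $x$ of its set by the residues

$$
\lfloor Q\lambda_{i,b}f_\varphi^jx\rfloor\bmod Q\qquad(i\text{ active},\ \varphi\in\mathcal F_i,\ b\le B_i).
$$

By (8), there are at most $2^{G^3n/r}$ labels. Let $\mathcal X_j$ be the set of points with the most frequent label. By (7),

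$$
\log|\mathcal X_j|\ge(r-4)M_j-1-G^3n/r\ge rM_j-O(n/r). \tag{13}
$$

Base station $j$ sends only points of $\mathcal X_j$, and a silent one sends 0. All residues above are now constants known to every user.

*Step 3: Measuring the phases.* Let $u=u(\sigma)\in\mathcal U_i$. By (P1),

$$
\mu_\sigma y_u=a_\sigma x^i+\sum_{\varphi\in\mathcal F(\sigma)}\sum_jf_\varphi^jx^j+\sum_j\epsilon_\sigma^jx^j+\mu_\sigma z_u .
$$

The user multiplies this by $Q\lambda_{i,b}\le1$, subtracts the at most $G^2$ known residues, and rounds down. Modulo $Q$, the result differs from $\psi_{\sigma,b}(x^i)$ by an integer of absolute value at most $G^2+G+2+|z_u|$.

Let $m_u$ be the number of pairs $(\sigma,b)$ with $u(\sigma)=u$, and let $\psi_u$ be the vector of the corresponding phases. Over $N$ channel uses, the values $|z_u|$ sum to at most $N$ with probability tending to 1. The vector of errors then has $\ell_1$-norm at most $c_2Nm_u$, where $c_2=G^2+G+3$.

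The number of integer vectors of dimension $k$ and $\ell_1$-norm at most $c_2k$ is at most $2^k\binom{c_2k+k}{k}\le2^{c_3k}$, where $c_3=c_2+2$. So user $u$ can form a list of at most $2^{c_3Nm_u}$ blocks that contains the transmitted block $\psi_u^N$ with probability tending to 1. This holds for all inputs from the sets $\mathcal X_j$.

*Step 4: Binning.* Number the users of cell $i$ that carry streams as $1,2,\dots$. For $x$ uniform on $\mathcal X_i$, put $\rho_u=H(\psi_u\mid\psi_1,\dots,\psi_{u-1})$. The phases determine $x$, so $\sum_u\rho_u=\log|\mathcal X_i|$.

Let $N$ be a multiple of every $|\mathcal X_j|$. The base station chooses $\psi_1^N,\psi_2^N,\dots$ in turn. Call a choice of $\psi_u^N$ *admissible* if the joint type of the blocks chosen so far equals the law of $(\psi_1,\dots,\psi_u)$. There are always $2^{N(\rho_u-o(1))}$ admissible choices, and the complete choice determines an input in $\mathcal X_i^N$.

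Fix $\varepsilon>0$ and give user $u$ the rate $(\rho_u-c_3m_u-2\varepsilon)^+$. If this rate is zero, choose the first admissible block in a fixed order. Otherwise, independently for each possible block, declare it a codeword with probability $\pi_u=2^{-N(c_3m_u+\varepsilon)}$ and attach to it a uniformly random message.

The encoder chooses the first admissible codeword that carries the desired message. The expected number of such codewords is $2^{N(\varepsilon-o(1))}$, so by independence one exists with probability tending to 1. If none exists, the encoder chooses the first admissible block.

Condition on the messages, the noise, the other codebooks and a successful choice of $\psi_u^N$. This fixes the list of user $u$. For any other block, the conditioning at most forbids it to be a codeword with the desired message. So it is a codeword with probability at most $\pi_u$. The list therefore contains a wrong codeword with probability at most $2^{-N\varepsilon}$.

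Letting $\varepsilon\to0$, cell $i$ achieves at least $\log|\mathcal X_i|-c_3M_i$. With (7) and (13), this proves Theorem 2 for the G-IBC. ∎

### B. Upper Bound

Take the partition and coefficients used after Lemma 2, with $W=2^{\zeta_i(s)}$, and put $A_j=2^{n_j}$. For each group $L_k$, let $(x_k^j)_{j\ne i}$ be a fresh independent copy of the codewords of the other base stations. With independent unit-variance noises, define

$$
o_0=\sqrt G\,Wx^i+z_0,\qquad o_{k,j}=\sqrt G\,A_j\big(x_k^j+\gamma_{k,j}x^i\big)+z_{k,j}.
$$

For $u\in L_k$, equation (10) shows that

$$
\frac{\beta_u}{\sqrt G\,W}\,o_0+\sum_{j\ne i}\frac{g_u^j}{\sqrt G\,A_j}\,o_{k,j}
$$

equals $g_u^ix^i+\sum_{j\ne i}g_u^jx_k^j$ plus Gaussian noise of variance at most 1. After adding noise, it has the same joint law with the messages of cell $i$ as $y_u$. So all these messages can be decoded from the observations. The observations are independent given $x^i$, and hence

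$$
N(R_i-\varepsilon)\le I(x^i;o_0)+\sum_{k,j}\big(\mathsf h(o_{k,j}\mid o_0)-\mathsf h(o_{k,j}\mid x^i)\big). \tag{14}
$$

The first term is at most $N(\log W+\frac12\log(G+1))$. Subtracting $(A_j\gamma_{k,j}/W)\,o_0$ from $o_{k,j}$ removes $x^i$, so

$$
\mathsf h(o_{k,j}\mid o_0)\le\frac N2\log\big(2\pi e(G+2)A_j^2\big).
$$

Every output in cell $j$ is a degraded version of $\sqrt G\,A_jx^j+z$. Fano's inequality therefore gives

$$
\mathsf h(o_{k,j}\mid x^i)=\mathsf h\big(\sqrt G\,A_jx^j+z\big)\ge\frac N2\log(2\pi e)+N(R_j-\varepsilon).
$$

Inserting these bounds in (14) gives (3). This completes the proof of Theorem 1. ∎

## VI. On the Difference between Generic and Worst-Case Gains

We now prove Theorem 4. Constants in this section may depend on the fixed vectors $\mathbf h_u$. Write $\theta_u=h_u^i/h_u^j$ for $u\in\mathcal U_i$ and $j\ne i$. The next lemma is close to [8, Proposition 1]. We include a direct proof.

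**Lemma 3.** *Let $q_u$ be independent $\{0,1\}$-valued variables, and put $S_i=\sum_{u\in\mathcal U_i}\theta_uq_u$ and $T_i=\sum_{u\in\mathcal U_i}q_u$. If $H(S_i)\ge\rho H(T_i)>0$ for $i=1,2$, then $\mathrm{DoF}\ge2\rho/(1+\rho)$.*

*Proof.* Fix $0<\alpha<\rho/(1+\rho)$ and put $B_i=\lfloor\alpha t/H(S_i)\rfloor$. User $u\in\mathcal U_i$ sends $\frac1{h_u^j}\sum_{b\le B_i}\lambda_{i,b}q_{u,b}$, where the $q_{u,b}$ are independent copies of $q_u$. The weights are independent and uniform on $[0,\kappa/t]$, with a constant $\kappa>0$ small enough to meet the power constraint. Then

$$
y^1=2^t\Big(\sum_b\lambda_{1,b}S_{1,b}+\sum_b\lambda_{2,b}T_{2,b}\Big)+z^1 .
$$

The sequence of all $S_{1,b}$ and $T_{2,b}$ has entropy at most $\alpha(1+1/\rho)t$. For some $\varepsilon>0$ it therefore lies, with probability $1-o(1)$, in a typical set of size at most $2^{(1-\varepsilon)t}$.

Two distinct sequences differ in some entry by at least a fixed positive constant. So their noiseless outputs are within $2t$ of each other with probability $O(t^22^{-t})$ over the weights. Nearest-point decoding within the typical set thus has average error probability $o(1)$. The same holds at receiver 2.

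Fix weights that are good for both receivers. By Fano's inequality, the mutual information between the digits of cell $i$ and $y^i$ is at least $B_iH(S_i)-o(t)=\alpha t-o(t)$. Random outer codes finish the proof. ∎

*Achievability in (b).* Give fair bits to $d^*$ users per cell whose ratios are dissociated. Then $H(S_i)=d^*$ and $H(T_i)\le\log(d^*+1)$.

Alternatively, for $s^*\ge2$, give Bernoulli$(1/s^*)$ bits to $s^*$ users per cell with distinct ratios. Then $T_i$ is a nonnegative integer with mean 1, so $H(T_i)\le2$. Moreover,

$$
H(S_i)\ge H(S_i\mid T_i)\ge\Pr[T_i=1]\log s^*\ge\frac{\log s^*}e .
$$

In both cases Lemma 3 gives $2-\mathrm{DoF}\le2/\rho$, as claimed.

*Part (a).* If $s^*=1$, Corollary 2 gives $\mathrm{DoF}\le1$, and a single active user attains 1.

Otherwise take two users with ratios $\theta\ne\theta'$ in each cell. If $\theta\ne-\theta'$, fair bits give $H(S_i)=2$ and $H(T_i)=3/2$. If $\theta=-\theta'$, use Bernoulli$(1/3)$ bits, for which a difference has more entropy than a sum (compare [18]). The laws of $S_i$ and $T_i$ are $(2,5,2)/9$ and $(4,4,1)/9$, so

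$$
H(S_i)-H(T_i)=\frac{12-5\log5}9>0 .
$$

Lemma 3 therefore applies with some $\rho>1$.

*Converse in (b).* Let $\tau_1,\dots,\tau_{d_i}$ be a largest dissociated subset of $\Theta_i$. By maximality, every $\theta_u$ in cell $i$ is a combination of the $\tau_k$ with coefficients in $\{-1,0,1\}$. For each $k$, form the set of users with coefficient $+1$ and the set with coefficient $-1$.

These $2d_i$ sets satisfy (10) with $\beta_u=0$ and $W=O(1)$. Lemma 2 and the rearrangement (12) give $\ell\ge t/(2d_i)-O(1)$.

*Part (c).* In each cell, give user $k\in\{1,\dots,K\}$ direct gain $1+k/K$ and cross gain 2. Its ratio is $(K+k)/(2K)$. Expand $K+k$ in binary, as is done for sums of dilates [19]. For each binary position, form the set of users whose digit is 1.

These at most $2+\log K$ sets satisfy (10) with $\beta_u=0$ and $W=O(1)$. Hence $\ell\ge t/(2+\log K)-O(1)$. ∎

## VII. Conclusions

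The shift profile decides whether a constant single-antenna cellular network reaches the rates $n_1,\dots,n_G$ to first order. These are the interference-free rates when the strongest link of each base station lies in its own cell. The criterion holds for all gains and is the same for uplink and downlink. Rational gains in general position can slow the approach to interference-free operation, but cannot prevent it.

For three or more cells we have not determined the worst-case speed. Corollary 2 bounds the DoF loss in general position by $O(1/\log\log K)$. In the other direction, take the gains $h_k^j=\big((K+k)/(2K)\big)^{j-1}$, which are in general position. The argument for Theorem 4(c), applied to cell 2 and base station 1, gives an uplink loss of at least $1/(2+\log K)$. The exact order between these bounds remains open.

## Appendix: Proof of Lemma 1

For each nonempty $L\subseteq\mathcal U_i$, fix a maximizer $\mathbf p(L)$ in (1). Put

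$$
\delta:=\frac{2^{-n/r^2}}{2^GG!}.
$$

We split the cell by growing a tree, and then build the pattern from one leaf.

### A. The Tree

A node is a triple $(L,d,P)$. Here $L\subseteq\mathcal U_i$ is nonempty, $P$ is an orthogonal projection of $\mathbb R^G$ of rank $d$, and

$$
\|\mathbf g_u-P\mathbf g_u\|_2\le G-d\qquad\text{for all }u\in L. \tag{15}
$$

The root is $(\mathcal U_i,G,\mathrm{Id})$. For $d\ge1$, the *volume* $V$ of a node is the largest absolute determinant of $d$ of the vectors $P\mathbf g_u$, $u\in L$, computed in an orthonormal basis of the range of $P$. By Hadamard's inequality,

$$
V\le(\sqrt G\,2^n)^G\le2^{G^2n}.
$$

At each node we apply the first of the following rules that fits.

**Rule 1: $\omega_i(L)\le2G$.** The node is a *dead leaf*.

In all other cases put $\bar{\mathbf p}=P\mathbf p(L)$. By (15), $\|\bar{\mathbf p}-\mathbf p(L)\|_2\le G$. Since $\|\mathbf p(L)\|_2>2G$, we have $\bar{\mathbf p}\ne0$ and $d\ge1$.

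**Rule 2: $V\le1$.** Choose $d$ of the vectors $P\mathbf g_u$ greedily, each as far as possible from the span of the earlier ones. These distances are nonincreasing, and their product is at most $V$. So the last is at most 1.

Hence all $P\mathbf g_u$ lie within distance 1 of some $(d-1)$-dimensional subspace of the range of $P$. Let $P'$ project onto it. The node has the single child $(L,d-1,P')$, which satisfies (15).

**Rule 3: $V>1$.** Take as a basis $d$ vectors $P\mathbf g_u$ that attain $V$. By Cramer's rule, every $P\mathbf g_u$ with $u\in L$ has coordinates in $[-1,1]$. Hence so does $\bar{\mathbf p}$.

Let $\kappa\in(0,1]$ be the largest absolute coordinate of $\bar{\mathbf p}$. Replace the corresponding basis vector by $\mathbf v_0=\bar{\mathbf p}/\kappa$, and call the others $\mathbf v_1,\dots,\mathbf v_m$, where $m=d-1$. The new basis still has absolute determinant $V$, and

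$$
P\mathbf g_u=\sum_{l=0}^m\xi_{u,l}\mathbf v_l,\qquad|\xi_{u,l}|\le2 .
$$

If $d=1$, the node is a *live leaf*. In that case some user has $|\xi_{u,0}|=1$.

Let $d\ge2$. For users $u_1,\dots,u_k\in L$ and a word $w\in\{0,\dots,m\}^k$, put $\xi^w=\prod_{t\le k}\xi_{u_t,w_t}$. Call the sequence of users *separated* if

$$
\Big|\sum_wq_w\xi^w\Big|\ge\delta^k\quad\text{for every nonzero integer array with all }|q_w|<Q. \tag{16}
$$

The empty sequence is separated. If a separated sequence of length $r$ exists, the node is a *live leaf*.

Otherwise take a separated sequence of length $k<r$ that cannot be extended. Then every $u\in L$ has a nonzero integer array $(q_{w,l})$, with entries below $Q$ in absolute value, such that

$$
\Big|\sum_{l=0}^m\tau_l\,\xi_{u,l}\Big|<\delta^{k+1},\qquad\tau_l:=\sum_wq_{w,l}\,\xi^w .
$$

By (16), $\max_l|\tau_l|\ge\delta^k$. Choose one such array for each user, and sort the users into classes by their arrays. There are at most $(2Q)^{G^r}$ classes $L'$. The children are the triples $(L',d,P)$.

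Consider the matrix $(\xi_{u,l})$ of any $d$ users of one class, and let $l^*$ maximize $|\tau_l|$. Replace column $l^*$ by the combination of the columns with coefficients $\tau_l/\tau_{l^*}$. The determinant is unchanged, and the new column has entries below $\delta$ in absolute value. So the determinant is at most $d!\,2^{d-1}\delta$ in absolute value. Each child therefore has volume at most $2^{-n/r^2}V$.

### B. Counting the Leaves

A split requires $V>1$ and lowers $\log V$ by at least $n/r^2$. A branch therefore contains at most $G^2r^2$ splits for each value of $d$, and at most $G^3r^2$ in total. So the tree is finite, and its leaves partition $\mathcal U_i$. By (5), the number of leaves is at most

$$
(2Q)^{G^r\cdot G^3r^2}=2^{(r+1)r^2G^{r+3}}\le s .
$$

By the definition of $\zeta_i(s)$, some leaf has $\omega:=\omega_i(L)\ge2^{\zeta_i(s)}>2G$. This leaf is live.

### C. The Pattern

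At this leaf $\kappa\mathbf v_0=\bar{\mathbf p}$. By (1) and (15), $\|\bar{\mathbf p}-\omega\mathbf e_i\|_\infty\le G+1$. Hence for all $u\in L$,

$$
\kappa\,\mathbf g_u=\xi_{u,0}\,\omega\,\mathbf e_i+\sum_{l=1}^m\kappa\,\xi_{u,l}\mathbf v_l+\boldsymbol\epsilon_u,\qquad\|\boldsymbol\epsilon_u\|_\infty\le3G+2\le4G. \tag{17}
$$

Put $\chi=1/(2^{r+1}G)$.

If $d=1$, use one stream, sent by a user with $|\xi_{u,0}|=1$. Give it $\mu=\chi\kappa$, $a=\chi\omega\xi_{u,0}$ and no footprints. This is a pattern with separation $\chi\omega$.

If $d\ge2$, let $u_1,\dots,u_r$ be separated. The streams are the words $w\in\{0,\dots,m\}^r$ with exactly one letter 0. If that letter is in position $t$, set

$$
u(w)=u_t,\qquad\mu_w=\chi\kappa\prod_{t'\ne t}\xi_{u_{t'},w_{t'}},\qquad a_w=\chi\,\omega\,\xi^w .
$$

The footprints are the pairs $(l,w')\in\{1,\dots,m\}\times\{1,\dots,m\}^r$, with

$$
\mathbf f_{(l,w')}=\chi\kappa\,\xi^{w'}\mathbf v_l .
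$$

The set $\mathcal F(w)$ consists of the $m$ pairs $(l,w')$ in which $w'$ arises from $w$ by replacing the 0 with $l$.

*Condition (P1).* Multiply (17) for $u_t$ by $\mu_w/\kappa$. This factor is at most $\chi2^{r-1}=1/(4G)$ in absolute value. So $|\mu_w|\le1$, and the error term has norm at most 1.

*Condition (P2).* We have $D=rm^{r-1}\le rG^r$ and $|\mathcal F|=m^{r+1}=m^2D/r$. A pair $(l,w')$ can lie in $\mathcal F(w)$ only if $w$ arises from $w'$ by setting one of its $r$ letters to 0.

*Condition (P3).* By (16), it holds with separation $\chi\omega\delta^r$.

In both cases the separation is at least $\chi\omega\delta^r$, and

$$
\log(\chi\omega\delta^r)\ge\zeta_i(s)-\frac nr-r\log(2^GG!)-(r+1)-\log G\ge\zeta_i(s)-\frac nr-c_1r .
$$

Since (P3) remains true when $Z$ is lowered, the lemma follows. ∎
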